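\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\HB}{\mathit{HB}_\Pi}
\newcommand{\Lit}{\mathit{Lit}_\Pi}
\newcommand{\KB}{\mathit{KB}}
\newcommand{\lfp}{\mathit{lfp}}
\newcommand{\head}{\mathit{head}}
\newcommand{\body}{\mathit{body}}
\newcommand{\Pos}{\mathit{pos}}
\newcommand{\Neg}{\mathit{neg}}
\newcommand{\naf}{\mathit{not}\;}

\title{A Short Proof that the Well-Founded Semantics of an FOL-Program, When Consistent, Approximates Its Well-Supported Answer Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FOL-programs join a first-order theory to nonmonotonic rules whose bodies may contain first-order formulas. Bi, You and Feng gave these programs a well-founded semantics, and their main theorem says that it approximates every well-supported answer set. Their proof treats the case in which the semantics is consistent. We give a short proof of that case which checks one inclusion at the answer set itself and cites only the Knaster--Tarski theorem. We also show, by a program with two atoms, that the statement is false without consistency. A small correction to the definition of unfounded set removes this failure and changes no consistent well-founded semantics. For the corrected definition, the same proof gives the theorem for all FOL-programs.
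\end{abstract}

\section{Introduction}

Many formalisms integrate answer set programming with description logics or other fragments of classical logic (see, e.g., \cite{Eiter11,Luk10,ShenWang11}). In an \emph{FOL-program} $\KB=(L,\Pi)$, a first-order theory $L$ and a rule base $\Pi$ may share predicates, so each can use the conclusions of the other. Bi, You and Feng \cite{BYF14} define the well-founded semantics of $\KB$ as the least fixpoint of an operator $W_\KB$ on sets of literals. Their main result \cite[Theorem~2]{BYF14} states that the literals of $\lfp(W_\KB)$ are true in every well-supported answer set in the sense of Shen and Wang \cite{ShenWang11}. The purpose of this paper is to simplify the proof of that result.

The proof in \cite{BYF14} runs two fixpoint iterations side by side and links them by a third, auxiliary sequence. Its inductive step has eight cases for body literals and imports two propositions from \cite{Shen11}. We do not compare iterations. Following a strategy familiar from logic programs without a background theory \cite{VRS91,LRS97,Alviano11}, we show that an answer set $I$ is a pre-fixpoint. The main step is that, when an unfounded set $U$ is removed from $I$, the remainder $I\setminus U$ is still closed under the operator that supports $I$. This forces $U$ to be disjoint from $I$.

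The statement itself needs attention. The theorem of \cite{BYF14} has no hypothesis, but its proof begins by assuming that $\lfp(W_\KB)$ is consistent, and this assumption cannot be dropped. For example, let $L=\{\forall x\,(A(x)\supset B(x))\}$ and let $\Pi$ consist of the fact $A(a)$. Then $\{A(a),B(a)\}$ is an answer set. However, once $B(a)$ has been derived, it passes the test for unfoundedness vacuously, and $W_\KB$ derives $\neg B(a)$ as well. We therefore also consider an operator $W^*_\KB$, which retracts atoms before assuming them false, as is done for aggregates in \cite{Faber05,Alviano11}. A single argument gives the following.
\begin{itemize}
\item If $\lfp(W_\KB)$ is consistent, it approximates every well-supported answer set. This is the assertion argued in \cite{BYF14}. Among programs that have an answer set, it covers all those for which the published statement is true.
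\item For every FOL-program, $\lfp(W^*_\KB)$ approximates every well-supported answer set. It equals $\lfp(W_\KB)$ whenever the latter is consistent.
\end{itemize}

Section~\ref{lang} fixes notation, and Section~\ref{wfs} presents the two operators and the counterexample. Section~\ref{prop} proves the theorem. Section~\ref{rel} discusses earlier work, and Section~\ref{concl} concludes.

\section{Language and Notation}
\label{lang}

We use the setting of \cite{BYF14}. An \emph{FOL-program} is a pair $\KB=(L,\Pi)$ of a first-order theory $L$ and a finite set $\Pi$ of ground rules $r$ of the form
\[
H\leftarrow A_1,\ldots,A_m,\naf B_1,\ldots,\naf B_n .
\]
Here $\head(r)=H$ is an atom, $\body(r)$ is the right-hand side, and $\Pos(r)=\{A_1,\ldots,A_m\}$ and $\Neg(r)=\{B_1,\ldots,B_n\}$ consist of atoms or closed formulas. Atoms are built from a finite set $\Phi_P$ of predicates and a finite nonempty set $\Phi_C$ of constants. Those whose predicate occurs in $\KB$ form the \emph{Herbrand base} $\HB$. Let $\Omega$ be the set of predicates of $\HB$ that belong to the signature of $L$. An atom with predicate outside $\Omega$ is \emph{ordinary}. Every other atom or formula is an \emph{FOL-formula}.

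For a set $Q$ of atoms let $\neg.Q=\{\neg A\mid A\in Q\}$, and let $\Lit=\HB\cup\neg.\HB$. For $X\subseteq\Lit$, the set $X|_\Omega$ consists of the literals of $X$ with predicate in $\Omega$. We call $X$ \emph{consistent} if it contains no atom together with its negation, and \emph{consistent with $L$} if, in addition, $L\cup X|_\Omega$ is satisfiable. A \emph{consistent extension} of $X$ is a consistent set $S$ with $X\subseteq S\subseteq\Lit$. An \emph{interpretation} is a set $I\subseteq\HB$. We write
\[
\bar I=\HB\setminus I,\qquad \hat I=I\cup\neg.\bar I .
\]

Two tests recur in the definitions of \cite{BYF14}, and we give them names.

\begin{definition}
Let $X\subseteq\Lit$. An ordinary atom $A$ \emph{holds} in $X$ if $A\in X$, and \emph{fails} in $X$ if $\neg A\in X$. An FOL-formula $A$ \emph{holds} in $X$ if $L\cup X|_\Omega\models A$, and \emph{fails} in $X$ if $L\cup S|_\Omega\not\models A$ for every consistent extension $S$ of $X$.

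For an interpretation $I$, write $I\models_L A$ if $A$ holds in $\hat I$, and $I\models_L\naf A$ otherwise. Bodies are read as conjunctions. We call $I$ a \emph{model} of $\KB$ if $\hat I$ is consistent with $L$ and, for each $r\in\Pi$, $I\models_L\body(r)$ implies $I\models_L\head(r)$.
\end{definition}

Both holding and failing persist when $X$ grows. Since $\hat I$ is a consistent extension of itself,
\begin{equation}
\label{fail}
\text{if $A$ fails in $\hat I$, then $I\not\models_L A$.}
\end{equation}
Moreover, for a model $I$ and $\ell\in\Lit$,
\begin{equation}
\label{closed}
\text{if $L\cup\hat I|_\Omega\models\ell$, then $\ell\in\hat I$.}
\end{equation}
Indeed, the theory $L\cup\hat I|_\Omega$ is satisfiable. If $\ell\notin\hat I$, it either contains the complement of $\ell$ or does not mention the predicate of $\ell$, so it does not entail $\ell$. In particular, a model contains the head of every rule whose body it satisfies.

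\section{Well-Founded Semantics}
\label{wfs}

We first recall the unfounded sets of \cite[Definition~2]{BYF14}, together with our variant.

\begin{definition}[Unfounded set]
\label{unf}
Let $X\subseteq\Lit$ be consistent with $L$. A set $U\subseteq\HB$ is \emph{unfounded} relative to $X$ if, for each $H\in U$,
\begin{itemize}
\item[(a)] for every $r\in\Pi$ with head $H$, some member of $\Pos(r)$ fails in $X\cup\neg.U$ or some member of $\Neg(r)$ holds in $X$; and
\item[(b)] $L\cup S|_\Omega\not\models H$ for every consistent extension $S$ of $X\cup\neg.U$.
\end{itemize}
It is \emph{strictly unfounded} if the same is true with $(X\setminus U)\cup\neg.U$ in place of $X\cup\neg.U$ in both conditions.
\end{definition}

The first alternative in (a) comprises clauses (i) and (iii) of \cite{BYF14}, and the second comprises (ii) and (iv). Since $(X\setminus U)\cup\neg.U\subseteq X\cup\neg.U$, every strictly unfounded set is unfounded. The two notions agree when $U\cap X=\emptyset$.

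\begin{definition}
\label{ops}
Let $X\subseteq\Lit$ be consistent with $L$.
\begin{itemize}
\item[(i)] $T_\KB(X)$ consists of the atoms $H\in\HB$ with $L\cup X|_\Omega\models H$, together with the heads of the rules $r\in\Pi$ such that all members of $\Pos(r)$ hold in $X$ and all members of $\Neg(r)$ fail in $X$.
\item[(ii)] $U_\KB(X)$ is the union of the unfounded sets relative to $X$, and $U^*_\KB(X)$ is the union of the strictly unfounded ones.
\item[(iii)] $Z_\KB(X)=\{A\in\HB\mid L\cup X|_\Omega\models\neg A\}$.
\item[(iv)] $W_\KB(X)=T_\KB(X)\cup\neg.U_\KB(X)\cup\neg.Z_\KB(X)$, and $W^*_\KB(X)$ is defined in the same way from $U^*_\KB(X)$.
\end{itemize}
If $X$ is not consistent with $L$, then $W_\KB(X)=W^*_\KB(X)=\Lit$.
\end{definition}

The operator $W_\KB$ is that of \cite[Definition~3]{BYF14}.\footnote{There, consistency of $X$ with $L$ is written ``$X\cup L$ is consistent'', and the union $U_\KB(X)$ is called the greatest unfounded set. We do not need the fact that this union is itself unfounded.}
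Both operators are monotone. To see this, let $X\subseteq Y$. If $Y$ is not consistent with $L$, its image is all of $\Lit$. Otherwise $X$ is consistent with $L$ too, and each condition above passes from $X$ to $Y$, because a larger set has more consequences and fewer consistent extensions.

The Knaster--Tarski theorem \cite{Tarski55} says that a monotone operator $f$ on the subsets of a set has a least fixpoint $\lfp(f)$, and that
\begin{equation}
\label{kt}
f(Y)\subseteq Y\quad\text{implies}\quad\lfp(f)\subseteq Y .
\end{equation}
The \emph{well-founded semantics} of $\KB$ is $\lfp(W_\KB)$. When it is consistent, the correction has no effect on it.

\begin{lemma}
\label{same}
If $\lfp(W_\KB)$ is consistent, then $\lfp(W_\KB)=\lfp(W^*_\KB)$.
\end{lemma}

\begin{proof}
Call the two fixpoints $M$ and $M^*$. From $W^*_\KB(M)\subseteq W_\KB(M)=M$ and (\ref{kt}) we get $M^*\subseteq M$, and hence $W_\KB(M^*)\subseteq M$. So any set $U$ unfounded relative to $M^*$ satisfies $M^*\cup\neg.U\subseteq M$. As $M$ is consistent, $U$ is disjoint from $M^*$, and is therefore strictly unfounded. Thus $W_\KB(M^*)=W^*_\KB(M^*)=M^*$, which gives $M\subseteq M^*$.
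\end{proof}

\begin{example}
\label{ex}
Let $L=\{\forall x\,(A(x)\supset B(x))\}$ and $\Pi=\{A(a)\leftarrow\}$, with $\Omega=\Phi_P=\{A,B\}$ and $\Phi_C=\{a\}$. Iterating $W_\KB$ from the empty set gives
\[
\emptyset,\qquad \{A(a)\},\qquad \{A(a),B(a)\},\qquad \{A(a),B(a),\neg B(a)\},\qquad \Lit .
\]
Indeed, $A(a)$ is a fact, so the only possible nonempty unfounded set is $U=\{B(a)\}$, which satisfies (a) because no rule has head $B(a)$. Relative to the first two sets, $S=\{A(a),\neg B(a)\}$ violates (b). For the third set $X$, however, $X\cup\neg.U$ has no consistent extension, so (b) is vacuously true. Hence $\lfp(W_\KB)$ is inconsistent.

For strict unfoundedness, the same $S$ violates (b) at the third set too. Hence $\lfp(W^*_\KB)=\{A(a),B(a)\}$.
\end{example}

\section{Properties and Relations}
\label{prop}

We now recall the answer sets of \cite{ShenWang11}, in the form used in \cite{BYF14}.

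\begin{definition}[Well-supported answer set]
\label{as}
Let $I$ be a model of $\KB$. For $E\subseteq I$, let
\[
\mathcal T_\KB(E,I)=\{\head(r)\mid r\in\Pi,\ F\models_L\body(r)\text{ for all $F$ with }E\subseteq F\subseteq I\},
\]
and let $D_I=\lfp(\mathcal T_\KB(\cdot,I))$. Then $I$ is a \emph{well-supported answer set} of $\KB$ if
\[
L\cup (D_I\cup\neg.\bar I)|_\Omega\models H\qquad\text{for every }H\in I\setminus D_I .
\]
\end{definition}

The operator $\mathcal T_\KB(\cdot,I)$ maps subsets of $I$ to subsets of $I$ because $I$ is a model. It is monotone because a larger $E$ leaves fewer sets $F$ to test. So $D_I$ exists; it is the set written $\mathcal T^\alpha_\KB(\emptyset,I)$ in \cite{BYF14}.

\begin{theorem}
\label{main}
Let $\KB$ be an FOL-program and $I$ a well-supported answer set of $\KB$. Then $\lfp(W^*_\KB)\subseteq\hat I$. If $\lfp(W_\KB)$ is consistent, then also $\lfp(W_\KB)\subseteq\hat I$.
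\end{theorem}

\begin{proof}
By (\ref{kt}) and Lemma~\ref{same}, both claims follow from $W^*_\KB(\hat I)\subseteq\hat I$.

As $I$ is a model, $\hat I$ is consistent with $L$. By (\ref{fail}), $I$ satisfies the body of every rule that contributes to $T_\KB(\hat I)$, and so contains its head. All other literals of $T_\KB(\hat I)\cup\neg.Z_\KB(\hat I)$ are in $\hat I$ by (\ref{closed}).

It remains to show that a set $U$ strictly unfounded relative to $\hat I$ is disjoint from $I$. Put $E=I\setminus U$, so that $(\hat I\setminus U)\cup\neg.U=\hat E$. Consider a rule $r$ whose body is satisfied by both $E$ and $I$. Its head is in $I$. No member of $\Pos(r)$ fails in $\hat E$, by (\ref{fail}), and no member of $\Neg(r)$ holds in $\hat I$. By condition (a), therefore, its head is not in $U$. This shows that $\mathcal T_\KB(E,I)\subseteq E$, and (\ref{kt}) gives $D_I\subseteq E$.

Now suppose that $H\in I\cap U$. Then $H\notin D_I$, so $L\cup(D_I\cup\neg.\bar I)|_\Omega\models H$. Since $D_I\cup\neg.\bar I\subseteq\hat E$, this contradicts condition (b) with $S=\hat E$.
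\end{proof}

To recover the wording of \cite[Theorem~2]{BYF14}, let $M=\lfp(W_\KB)$ be consistent. Since $M=W_\KB(M)$, the inclusion $M\subseteq\hat I$ says that $I$ contains every well-founded atom, that is, every atom of $M$, and contains no atom of $U_\KB(M)$ or of $Z_\KB(M)$.

The consistency hypothesis cannot be weakened, since no inconsistent set is contained in $\hat I$. Nor does it follow from the existence of an answer set. In Example~\ref{ex}, $I=\{A(a),B(a)\}$ is a model with $D_I=\{A(a)\}$ and $L\cup D_I\models B(a)$. It is thus a well-supported answer set, although $\neg B(a)\in\lfp(W_\KB)$.

For the corrected operator, the two applications proposed in \cite{BYF14} are valid for every FOL-program. First, if $\lfp(W^*_\KB)$ is inconsistent, then $\KB$ has no well-supported answer set. Second, propagation from a partial assignment $X$ loses no well-supported answer set $I$, because $X\subseteq\hat I$ implies $W^*_\KB(X)\subseteq W^*_\KB(\hat I)\subseteq\hat I$.

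\section{Related Work}
\label{rel}

The closest work is \cite{BYF14}, to which the semantics and the approximation statement are due. Earlier well-founded semantics for rules with description logics, under syntactic restrictions, appear in \cite{Eiter11,Luk10}. Later papers study FOL-programs through extensions of approximation fixpoint theory \cite{BYF14b,Liu16}. To obtain the theorem by that route, one must develop stable revision and then relate both Definition~\ref{ops} and Definition~\ref{as} to its fixpoints. The proof above needs neither step.

Our strategy is classical. Van Gelder, Ross and Schlipf \cite{VRS91} show that the stable models of a normal program are fixpoints of its well-founded operator. Leone, Rullo and Scarcello \cite{LRS97} characterize disjunctive stable models as the unfounded-free models, by comparing $I$ with $I\setminus U$. Faber \cite{Faber05} and Alviano et al.\ \cite{Alviano11} extend this characterization to aggregates, and we take the expression $(X\setminus U)\cup\neg.U$ from them (see \cite[Definition~1]{Alviano11}). Bounding the supporting fixpoint by a smaller closed set is also the idea behind the minimality of well-supported answer sets \cite{Shen11,ShenWang11}. What we add is the application of these ideas to FOL-programs, and Example~\ref{ex}. That example also shows why the classical strategy does not apply directly: an answer set need not be a pre-fixpoint of $W_\KB$. Lemma~\ref{same} removes this obstacle.

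For hybrid MKNF knowledge bases, Ji, Liu and You \cite[Proposition~3.2]{JLY17} prove an analogous soundness property for a different notion of unfounded set. Killen and You \cite{KY26} recently refined the well-supported semantics of dl-programs, in which rules reach the ontology only through queries.

\section{Conclusion and Future Directions}
\label{concl}

The approximation theorem for FOL-programs reduces to the single inclusion $W^*_\KB(\hat I)\subseteq\hat I$. This yields the theorem for the original semantics whenever that semantics is consistent, a condition that cannot be omitted, and for the corrected semantics on all programs. A natural next step is to determine the cost of computing $W^*_\KB$ for particular description logics, with a view to using it as a propagator.

\end{document}
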